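# LAW: A Simple Scheduling Policy for Energy Harvesting Sensors with Tight Worst-Case Bounds Near Full Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center assigns $k$ channels to $m>k$ energy harvesting nodes with unlimited batteries over $N$ slots. It sees only whether the scheduled nodes transmitted. Gul and Uysal-Biyikoglu stated that their policy UROP loses at most $2m/(1-D)$ packets on average at density $D<1$. This paper gives a deterministic policy, LAW (*Largest Accumulated Wait*), whose guarantees hold on every sample path and extend to full load and overload.

If each node harvests at most one packet's energy per slot and the network at most $Dk$, with $D\le1$, then LAW loses
$$O_k\big(\min\{m(1-D)^{-k},\ m^{1/(k+1)}N^{k/(k+1)}\}\big)$$
packets against the offline optimum. For $D$ near 1 and large $N/m$, this worst-case order is optimal among deterministic policies. For $k\ge2$, the matching bounds extend to bursty harvests and show that the earlier bound fails in general. For the harvests above, LAW halves the earlier bound when $k=1$. It attains that bound's order up to logarithms when node rates stay bounded away from 1. For unrestricted harvests, we find the exact asymptotic fraction of the optimum that a deterministic policy can guarantee, and LAW attains it.

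## I. Introduction

Energy harvesting (EH) lets a sensor network run without battery replacement, but it makes the energy held by each node hard to predict. A fusion center (FC) that receives no battery reports finds out that a node is empty only by wasting a channel on it. This paper asks how much throughput must be lost in this way when nothing is known about the harvest statistics.

One approach is to assume Markovian harvests and treat the problem as a restless bandit. This yields optimality of myopic policies under specific assumptions on the harvests and batteries [3].

A second approach is worst-case analysis. For one channel and leaky-bucket arrivals of rate $D$ and burstiness $\sigma$, exhaustive round robin has backlog at most $2Dm/(1-D)+\sigma$ [4]. For several processors and visible waiting jobs, every greedy schedule attains $3/4$ of the optimal utilization [6]. Cup games also concern adversarial arrivals, but the scheduler sees the backlogs exactly [7], [8] or approximately [9].

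The closest work is that of Gul and Uysal-Biyikoglu [1], continued in [2]. Their policy UROP visits the nodes in a random cyclic order and keeps each node until it fails. The main result [1, Theorem 5] is the efficiency bound
$$E\{\eta_{UROP}\}\ge 1-\frac{2m}{(1-D)DNk},\qquad 0<D<1,\tag{1}$$
where $DkN$ is the throughput of a schedule that uses all the energy. Equivalently, the expected loss is at most $2m/(1-D)$. The derivation replaces the last cycles of UROP by average cycles, and it gives nothing for $D\ge1$.

We replace (1) by sample-path bounds for one policy, LAW, which needs neither the horizon nor any traffic parameter.

- **The optimal order of the loss.** Theorem 3, the main result, compares LAW with any clairvoyant schedule of limited rate and storage. Theorem 1 gives the matching converse for deterministic policies near full load and over long horizons. Without bursts, the worst-case loss has order $m(1-D)^{-k}$, and at $D=1$ it has order $m^{1/(k+1)}N^{k/(k+1)}$.
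- **Comparison with (1).** For $k\ge2$, (1) is false for general harvests (Corollary 1). For harvests of bounded burstiness, LAW improves its constant when $k=1$ or node rates are small (Corollary 2). LAW attains its order up to logarithms when node rates stay bounded away from 1 (Theorem 4).
- **Unrestricted harvests.** Up to lower-order terms, the best fraction of the optimum that a deterministic policy can guarantee is
$$\rho=1-\max_{0\le j\le k}\frac{j(k-j)(m-k)}{k^2(m-j)},\qquad j\text{ an integer},\tag{2}$$
and LAW attains it (Theorems 2 and 5).

Some ingredients have precedents. Choosing a queue by the time since its last service is used with exhaustive service in [5]. LAW instead freezes a counter during service and allows preemption. The anchor nodes in Theorem 1 come from cup-game lower bounds [7], [8], and a hidden random target is used in [9]. Fixing the input after watching the policy, as in Theorem 2, is standard in nonclairvoyant scheduling [10].

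Section II gives the model. Section III proves the converse bounds, and Section IV applies them to UROP. Section V presents LAW and its finite-horizon guarantees. Section VI treats the infinite horizon, and Section VII concludes.

## II. System Model and Problem Formulation

There are $m$ nodes, $k$ channels with $1\le k<m$, and time slots (TSs) $1,\dots,N$. Node $i$ harvests $e_i(t)\ge0$ in TS $t$, usable in that TS, and $E_i(t)$ in total up to $t$. Batteries are unlimited, lossless and initially empty. For any cumulative quantity $F$, write $F(s,t]=F(t)-F(s)$.

In each TS the FC schedules at most $k$ nodes, and the others *wait*. A scheduled node with at least one unit of energy *succeeds*: it sends one packet and spends one unit. Otherwise it *fails*. A policy is *blind* if it uses only past outcomes and possibly its own random choices.

Let $V_i(t)$ count the successes of node $i$ up to $t$, and let $V=\sum_iV_i$. Let $V^{opt}(N)$ be the largest throughput possible with all harvests known in advance. The *loss* is $V^{opt}(N)-V(N)$, and the *efficiency* is $\eta=V(N)/V^{opt}(N)$. The *waste* in TS $t$ is $\omega(t)=k-V(t-1,t]$.

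*Definition 1 (Reference schedule):* Let $0<\lambda\le1$, $0<D\le1$ and $\sigma\ge0$. A $(\lambda,D,\sigma)$-*reference* consists of real transmissions $x_i(t)$ and stored energies $b_i(t)$, with $b_i(0)=0$, such that
$$0\le x_i(t)\le\lambda,\qquad \sum_i x_i(t)\le Dk,\qquad \sum_i b_i(t)\le\sigma,$$
$$0\le b_i(t)\le b_i(t-1)+e_i(t)-x_i(t).$$
Put $X_i(t)=\sum_{u\le t}x_i(u)$ and $X=\sum_iX_i$. A harvest sequence is $(\lambda,D,\sigma)$-*regular* if it has such a reference with $b_i(t)=b_i(t-1)+e_i(t)-x_i(t)$ throughout, so that nothing is discarded.

Here $D$ bounds the load at all times, up to the burst allowance $\sigma$. In [1] it is an average over the horizon. As an example, suppose $E_i(s,t]\le\lambda_i(t-s)+\sigma_i$ on all intervals, with $\lambda_i\le\lambda$ and $\sum_i\lambda_i\le Dk$. Draining node $i$ at rate $\lambda_i$ shows that the sequence is regular with $\sigma=\sum_i\sigma_i$.

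**Remark 1:** *Every reference satisfies $V^{opt}(N)\ge X(N)-m$. For integer harvests, $V^{opt}(N)\ge X(N)$. If the reference discards nothing, then $V^{opt}(N)\le X(N)+\sigma$.*

To see this, view schedules as integral flows. Node $i$ is supplied with $\lfloor E_i(t)\rfloor$ units by time $t$ and sends at most one per TS, and each TS accepts $k$. The cumulative amounts $(X_i(t)-1)^+$ form a feasible fractional flow, as do the $X_i(t)$ for integer harvests. Integrality of maximum flows gives the first two claims. In the last claim, the total harvest is at most $X(N)+\sigma$.

Finally, with $1/0=\infty$, define
$$\varepsilon=1-D,\qquad R^*=\min\Big\{\frac1\varepsilon,\Big(\frac Nm\Big)^{\frac1{k+1}},\Big(\frac N\sigma\Big)^{\frac1k}\Big\},\qquad \Lambda=(mR^*+\sigma)(R^*)^{k-1}.\tag{3}$$
For $\sigma=0$, this gives $\Lambda=\min\{m\varepsilon^{-k},\,m^{1/(k+1)}N^{k/(k+1)}\}$.

## III. Scheduling Capacity of Blind Policies

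The first converse rests on the following mechanism. While the FC sees only the outcomes it expects, the stored energy can be moved into one node. That node can use only one channel, so the other nodes form an almost empty system with one channel fewer. Waste can then be forced in that system, and the cycle repeats.

**Theorem 1 (Unavoidable loss):** *For every $k$ there are constants $c_k,R_k>0$ with the following property. Suppose $R^*\ge R_k$, and suppose $\sigma=0$ if $k=1$.*

*(i) There is a random harvesting process, allowed to react to past scheduling decisions, whose realizations are all $(1,D,\sigma)$-regular and on which every blind policy has expected loss at least $c_k\Lambda$.*

*(ii) Every deterministic blind policy has loss at least $c_k\Lambda$ on some fixed $(1,D,\sigma)$-regular sequence.*

***Proof of Theorem 1:*** Part (ii) follows from (i) by fixing a realization. The process will not depend on the policy. We may therefore condition on the policy's random choices and assume it is deterministic, extended arbitrarily beyond $N$. Implied constants depend only on $k$.

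For an integer $R\ge1$ chosen later, put
$$d=1-k\varepsilon,\quad g=\Big\lfloor\frac{m-k+1}2\Big\rfloor,\quad \sigma'=\Big\lfloor\frac\sigma{k+1}\Big\rfloor,\quad \beta=\max\{gR,\sigma'\},$$
$$W_j=\beta R^{j-1},\qquad M_j=\lceil m+\sigma+W_j\rceil.$$
Taking $R_k\ge k$ ensures $0\le d\le1$. Since $g\ge m/(2k+2)$, we have $mR+\sigma=O(\beta)$ and $M_j=O(W_j)$. Call the construction *smooth* if $\beta=gR$, and *bursty* otherwise. The bursty construction occurs only for $k\ge2$.

We define routines $\mathcal F_1,\dots,\mathcal F_k$. A call of $\mathcal F_j$ has the following setting.

- There are $k-j$ *anchors*. Each harvests one unit per TS and so never fails.
- The other nodes form the *pool*. It starts with at most $m+\sigma$ energy and receives $j-1+d$ per TS. In the bursty construction some of this is delivered late.
- A set $U$ of $j+1$ pool nodes is *live*. Between steps, every other pool node holds less than one unit.

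We show that the call causes waste at least $W_j$ in expected time $O(\beta R^j)$. The pool supplies at least $j-\omega(t)$ successes in TS $t$, so throughout the call
$$\text{pool energy}\le m+\sigma+\text{waste of the call so far}.\tag{4}$$
Except in Case ii below, the call alternates a concentration step and a wasting step until its waste reaches $W_j$. Wasting steps are never interrupted.

**Concentration step.** This step stops as soon as at most one live node holds a full unit, or the waste of the call reaches $W_j$. It consists of trials of $(j+1)M_j$ TSs. Each trial draws a target $p$ uniformly from $U$.

Before each TS, choose a node $v\in U\setminus\{p\}$ and a node $u\in U\setminus\{v\}$, both holding a full unit. Give $0$ to $v$, give $d$ to $u$, and give $1$ to each of the other $j-1$ live nodes. Then $U\setminus\{p\}$ receives at most $j-1$. Scheduled anchors and live nodes succeed, and all other scheduled nodes fail, whatever the target is.

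Call a TS *good for $p$* if $p$ waits or all of $U$ is scheduled. The set $U\setminus\{p\}$ has at least $j-1-\omega(t)$ successes in every TS, and at least $j-\omega(t)$ in a good TS. Its energy therefore increases by at most $\omega(t)$, and by at most $\omega(t)-1$ in a good TS.

Suppose no choice of target makes the step stop by the end of the trial. Then all $j+1$ runs have the same feedback and hence the same schedules. Every TS is good for some target, so some $p$ has at least $M_j$ good TSs. By (4), in the run with this target the final energy of $U\setminus\{p\}$ is less than $m+\sigma+W_j-M_j\le0$, which is impossible.

Thus each trial ends the step with conditional probability at least $1/(j+1)$, and the expected duration is $O(W_j)$. If the call is not over, there is now a live node $p^*$ such that every other pool node holds less than one unit.

**Wasting step.** There are three cases.

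**Case i ($j=1$, smooth):** Draw $r$ uniformly from the $m-k+1$ pool nodes. For $M_1+g$ TSs, give $d$ per TS to $r$ and nothing to the rest of the pool. Afterwards let $U$ be a pair of pool nodes containing $p^*$ and $r$.

Compare this with the run in which the pool receives nothing. By (4), the pool has at most $M_1$ successes in that run, so the waste is at least $g$. Each unit of waste is a failure or an unused channel. List the first $g$ such events, ordering events within a TS arbitrarily. They involve at most $g$ nodes.

Suppose $r$ is not one of these nodes. Then feeding $r$ changes no outcome before the TS of the last listed event, because all earlier attempts of $r$ already succeed. The schedules therefore agree through that TS, and all $g$ events still occur.

So the step causes waste at least $g$ with conditional probability at least $1/2$. The call needs at most $2R$ cycles in expectation, each of conditional expected duration $O(\beta)$. Its expected duration is $O(\beta R)$.

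**Case ii ($j=1$, bursty):** Here $\mathcal F_1$ is called from $\mathcal F_2$, so every pool node starts with less than one unit. The whole call lasts $\sigma'+1$ TSs. The pool receives nothing until the last TS, when one live node receives $(\sigma'+1)d$. Each of the first $\sigma'$ TSs has waste at least one, for a total of at least $\sigma'=W_1$. The live set is unchanged.

**Case iii ($j\ge2$):** Make $p^*$ an anchor and call $\mathcal F_{j-1}$ with live set $U\setminus\{p^*\}$. When it returns, put $p^*$ back in the pool and add it to the returned live set. Each such step causes waste at least $W_j/R$, so at most $R$ cycles occur. By induction, the expected duration is $R\cdot O(W_j+\beta R^{j-1})=O(\beta R^j)$.

**The complete process.** Choose an integer $C=C(k)\ge1$ such that $\mathcal F_k$ has expected duration at most $C\beta R^k$. Set
$$R=\lfloor R^*/(8Ck)\rfloor,\qquad N_0=2C\beta R^k,$$
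and take $R_k$ large enough that $R\ge16(k+1)$. From (3) and $gR\le\beta\le mR+\sigma$,
$$N_0\le N,\qquad k\varepsilon N_0\le W_k/4,\qquad m\le W_k/8.$$

Nothing is harvested before the last $N_0$ TSs. Then $\mathcal F_k$ is called with any live set. In the bursty construction, each live node first receives an extra $\sigma'$ units, which count as initial pool energy. If the call ends early, $k$ fixed nodes harvest $1,\dots,1,d$ per TS until $N$.

The reference stores the extra units and sends every other harvest at once, except in Case ii. There it sends $d$ per TS from the node that will receive the burst, and the burst restores that node's store to $\sigma'$. Hence every realization is $(1,D,\sigma)$-regular, with $X(N)=DkN_0$.

By Markov's inequality, the call is completed with probability at least $1/2$, so $E\{V(N)\}\le kN_0-W_k/2$. By Remark 1, the expected loss is at least
$$W_k/2-k\varepsilon N_0-m\ge W_k/8=\Omega(\Lambda).\qquad\blacksquare$$

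Without a limit on bursts, a constant fraction of the throughput can be lost when $k\ge2$.

**Theorem 2 (Limit for unrestricted harvests):** *For every deterministic blind policy and every $N$, some harvest sequence has $V^{opt}(N)=kN$ and $\eta\le\rho+1/N$.*

***Proof of Theorem 2:*** For $k=1$ we have $\rho=1$, and the claim is trivial. Otherwise let $j\in\{1,\dots,k-1\}$ attain the maximum in (2), and put
$$T=\Big\lceil N\frac{m(k-j)}{k(m-j)}\Big\rceil\le N.$$
Run the policy for $T$ TSs with every attempt succeeding. Choose integers $u_i\le T$ with sum $kT$ such that node $i$ is scheduled at most $u_i$ times. Let $J$ consist of $j$ nodes with the smallest $u_i$.

In TS 1, give $N$ units to each node of $J$ and $u_i$ units to each other node $i$. Give nothing later. The first $T$ TSs repeat the run above, so $V(N)\le kT+j(N-T)$.

The nodes outside $J$ hold at least $kT(m-j)/m\ge(k-j)N$ units in total, and at most $N$ each. At constant fractional rates they can fill $k-j$ channels, while $J$ fills the other $j$. Remark 1 gives $V^{opt}(N)=kN$. The loss is at least $(k-j)(N-T)\ge(1-\rho)kN-k$. $\blacksquare$

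## IV. Efficiency of UROP

UROP is deterministic once its initial order is drawn, so Section III applies to each order.

**Corollary 1:** *Fix $2\le k<m$. There are fixed harvest sequences, with density close to 1 and with a schedule that sends every available packet, for which (1) fails.*

***Proof of Corollary 1:*** Use the construction of Theorem 1 with $\sigma=0$, with $R=\lfloor1/(8Ck\varepsilon)\rfloor$, and with horizon $N_0$. For one fixed order it gives a sequence with total harvest $Dk$ in every TS and loss $\Omega(\varepsilon^{-k})$. That order has probability $1/m!$, and the loss is nonnegative for all other orders. The expected loss is therefore $\Omega_{m,k}(\varepsilon^{-k})$.

Append $m$ TSs without harvest. By Remark 1, an offline schedule can now send every available packet. The loss changes by at most $km$, and the average density is $D+O(m/N_0)=D+o(\varepsilon)$. Bound (1) would give an expected loss of $O(m/\varepsilon)$, a contradiction as $\varepsilon\to0$. $\blacksquare$

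UROP can also fall below $\rho$. For $m=3$ and $k=2$, give $N/2$ units to each of the first two nodes in its order and $N$ units to the third. Its efficiency is at most $3/4$, whereas $\rho=7/8$.

## V. An Online Policy That Meets the Bounds

### A. Largest Accumulated Wait (LAW)

LAW keeps a counter $w_i(t)$ for each node, with $w_i(0)=0$. In TS $t$ it acts as follows.

1. Schedule $k$ nodes with the largest counters $w_i(t-1)$, breaking ties by index.
2. Add one to the counter of every waiting node.
3. Reset the counter of every failed node to zero.
4. Leave the counter of every successful node unchanged.

Thus $w_i(t)$ is the number of TSs that node $i$ has waited since it last failed.

### B. Efficiency of LAW in the Finite-Horizon Case

Fix a harvest sequence, a $(\lambda,D,\sigma)$-reference, and $\delta\ge0$ such that $\gamma=1-D+\delta>0$. The parameter $\delta$ is used only in the analysis. Put
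$$Z_i=X_i-V_i,\qquad Y(t)=X(t)-V(t)-\delta kt.$$

**Lemma 1 (Few failures before a long wait):** *Let $h\ge1$ be an integer. Suppose that $k$ nodes have $w_i(t)\ge h$, or that some node waits in TS $t$ and has $w_i(t)\ge h$. Then $h\le t$, and every interval $(r,s]\subseteq(t-h,t]$ satisfies*
$$Y(r,s]\le m-\gamma k(s-r).\tag{5}$$

***Proof of Lemma 1:*** Counters rise by at most one per TS, so $h\le t$. Under either hypothesis, there are $k$ nodes with counters at least $h-1$ at time $t-1$. At each time $u\in[t-h,t-1]$, their counters are at least $u-(t-h)$.

A node that fails in a TS $u_0>t-h$ has counter at most $u-u_0<u-(t-h)$ at each time $u\in[u_0,t-1]$. It lies strictly below those $k$ nodes, so it is not scheduled again up to TS $t$. Hence $(t-h,t]$ contains at most $m$ failures. This gives $V(r,s]\ge k(s-r)-m$, while $X(r,s]\le Dk(s-r)$. $\blacksquare$

**Lemma 2 (Counters bound the deficit):** *Let $s\le t$.*

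*(i) Every node satisfies $Z_i(s,t]\le1+b_i(s)+\lambda w_i(t)$.*

*(ii) If $h\ge0$ and $w_i(t)\le h$ for all $i\in I$, then $\sum_{i\in I}Z_i(s,t]\le\sum_{i\in I}(1+b_i(s))+Dkh$.*

***Proof of Lemma 2:*** Let $f_i$ be the last TS in $(s,t]$ in which node $i$ fails, or $s$ if there is none. A failed node holds less than one unit, so $V_i(s,f_i]>E_i(s,f_i]-1$. Also $X_i(s,f_i]\le b_i(s)+E_i(s,f_i]$. Hence $Z_i(s,f_i]\le1+b_i(s)$.

In $(f_i,t]$, the node waits at most $w_i(t)$ times and otherwise succeeds. A wait raises $Z_i$ by at most $\lambda$, and a success does not raise it. This proves (i).

For (ii), number the nodes of $I$ so that $f_1\le f_2\le\cdots$. Put $a_l=\min\{l,Dk\}-\min\{l-1,Dk\}\in[0,1]$. In any TS $u$, the nodes with $f_l<u$ are the first $n$ for some $n$. The reference sends at most $\min\{n,Dk\}=a_1+\dots+a_n$ from them. Therefore
$$\sum_lX_l(f_l,t]\le\sum_la_l(t-f_l)\le\sum_la_l\big(V_l(f_l,t]+h\big)\le\sum_lV_l(f_l,t]+Dkh.\qquad\blacksquare$$

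**Theorem 3 (Efficiency bound of LAW):** *For every harvest sequence, every $(\lambda,D,\sigma)$-reference, every $N$, and every $\delta\ge0$ with $\gamma=1-D+\delta>0$, LAW satisfies*
$$X(N)-V(N)\le\delta kN+\Big(1+\frac{\lambda}{k\gamma}\Big)^{k-1}\Big(\frac{Dm}{\gamma}+2m+\sigma\Big)-m-\sigma.\tag{6}$$

***Proof of Theorem 3:*** Let $t$ maximize $Y$ on $\{0,\dots,N\}$. Then
$$X(N)-V(N)\le\delta kN+Y(t),\qquad Y(r,t]\ge0\ \text{ for all }r\le t.\tag{7}$$
Rank the nodes by their counters at time $t$, say $h_1\ge\dots\ge h_m$. For $0\le j\le k-1$, put
$$P_j=\lambda\sum_{l=j+1}^{k-1}h_l+Dkh_k.$$
If $h_k\ge1$, then Lemma 1 and (7) give $0\le m-\gamma kh_k$. So in all cases
$$P_{k-1}\le Dm/\gamma.\tag{8}$$

Now let $1\le j\le k-1$, and suppose $h_j\ge1$. Let $s\le t$ be the last TS in which one of the top $j$ nodes waited. None of these nodes fails in $(s,t]$, since its counter would then be zero at $t$. So they all succeed throughout $(s,t]$, and their $Z_i$ do not increase there.

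Apply Lemma 2(i) to the ranks $j+1,\dots,k-1$ and Lemma 2(ii) to the ranks $k,\dots,m$. This gives
$$Y(s,t]\le m+\sigma+P_j.$$
A top-$j$ node that waited in TS $s$ has the same counter at $s$ as at $t$, which is at least $h_j$. Lemma 1 therefore gives
$$Y(s-h_j,s]\le m-\gamma kh_j.$$
Adding the two bounds and using (7),
$$\gamma kh_j\le P_j+2m+\sigma.$$
This also holds when $h_j=0$. Since $P_{j-1}=P_j+\lambda h_j$,
$$P_{j-1}+2m+\sigma\le\Big(1+\frac\lambda{k\gamma}\Big)(P_j+2m+\sigma).\tag{9}$$

Finally, Lemma 2 with $s=0$ gives $Y(t)\le m+P_0$. Combining this with (7), (8) and (9) proves (6). $\blacksquare$

**Corollary 2 (Loss for regular harvests):** *Let the harvest sequence be $(\lambda,D,\sigma)$-regular.*

*(i) If $R^*\ge1$, the loss of LAW is $O_k(\Lambda)$. Under the hypotheses of Theorem 1, the smallest worst-case loss of a deterministic blind policy on $(1,D,\sigma)$-regular sequences is therefore $\Theta_k(\Lambda)$.*

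*(ii) If $k=1$ and $D<1$, the loss of LAW is at most $m/(1-D)+\sigma$.*

*(iii) For every $k$ and $D<1$, the loss of LAW is at most*
$$\exp\Big(\frac{\lambda}{1-D}\Big)\Big(\frac m{1-D}+m+\sigma\Big)-m.$$

***Proof of Corollary 2:*** By Remark 1, the loss is at most the right side of (6) plus $\sigma$. For (i), take $\delta=0$ if $R^*=1/\varepsilon$, and $\delta=1/R^*$ otherwise. In both cases $\gamma\ge1/R^*$ and $\delta N\le\Lambda$. For (ii) and (iii), take $\delta=0$. $\blacksquare$

The bound in (iii) is below $2m/(1-D)$ when $\lambda\le\varepsilon/4$ and $\sigma\le m/(4\varepsilon)$. Its ratio to $2m/(1-D)$ tends to $1/2$ as $\lambda/\varepsilon$ and $\sigma\varepsilon/m$ tend to zero.

**Remark 2:** For $D=1$ and $\sigma=0$, the process of Theorem 1 gives one unit to each of $k$ distinct nodes in every active TS. An FC that saw the current batteries would lose nothing. The loss of order $m^{1/(k+1)}N^{k/(k+1)}$ is thus due entirely to the missing battery information.

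The exponent $k$ arises only when single nodes may need almost a whole channel.

**Theorem 4 (Node rates below one):** *In the setting of Theorem 3, suppose $\lambda<1$ and $0<\gamma\le1$. Then*
$$X(N)-V(N)\le\delta kN+C_{k,\lambda}\,\frac{m+\sigma}{\gamma}\Big(\ln\frac3\gamma\Big)^{k-1},$$
*where $C_{k,\lambda}$ depends only on $k$ and $\lambda$.*

***Proof of Theorem 4:*** Implied constants depend only on $k$ and $\lambda$. Put $\alpha=1-\lambda$, $M=m+\sigma$ and $q=1-\alpha/(2k)$.

Call an interval *$j$-protected* if some fixed $j$ nodes succeed in all its TSs. Let $\Gamma_j(T)$ be the largest value of $Y(s,t]$ over $j$-protected intervals of length at most $T$, including empty ones. Then $\Gamma_k(T)=0$.

Let $(s,t]$ be $j$-protected, with $j\ge1$ and length $\ell\le T$. Let $i$ be a node outside the protected set with the largest counter $h$ at time $t$. By Lemma 2(ii),
$$Y(s,t]\le-\alpha\ell+M+kh.\tag{10}$$

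Suppose $j<k$, $Y(s,t]\ge0$ and $\ell>2M/\alpha$. Then $h\ge\alpha\ell/(2k)>0$. Let $s'\le t$ be the last TS in which $i$ waited. Cut $(s,t]$ at $s'-h$ and $s'$ into three possibly empty parts.

- The first part is $j$-protected. If it is nonempty, its length is at most $\ell-h\le qT$.
- The second part contributes at most $m$, by Lemma 1.
- The third part is $(j+1)$-protected, since $i$ also succeeds throughout it.

Intervals of length at most $2M/\alpha$ contribute at most $2kM/\alpha$. Hence
$$\Gamma_j(T)\le\max\{2kM/\alpha,\ \Gamma_j(qT)+m+\Gamma_{j+1}(T)\}.$$
After $O(1+\ln(1+T/M))$ iterations, the length is at most $2M/\alpha$. Downward induction on $j$ then gives
$$m+\Gamma_1(T)=O\big(M(1+\ln(1+T/M))^{k-1}\big).\tag{11}$$

Now let $t$ maximize $Y$, and let $h_1$ be the largest counter at $t$. Lemma 2(ii) gives $Y(t)\le m+kh_1$, so we may assume $h_1\ge1$. Let $s$ be the last wait of a node with this counter. Then $(s,t]$ is 1-protected, and (7) and (10) give $t-s\le(M+kh_1)/\alpha$. By Lemma 1 and (7),
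$$\gamma kh_1\le m+\Gamma_1\big((M+kh_1)/\alpha\big).$$
With $y=kh_1/M$, (11) yields $\gamma y=O((1+\ln(1+y))^{k-1})$. The right side is $O(\sqrt{1+y})$, so $y=O(\gamma^{-2})$. Substituting this back gives $y=O(\gamma^{-1}\ln^{k-1}(3/\gamma))$. The theorem follows from (7). $\blacksquare$

### C. Efficiency of LAW for Unrestricted Harvests

Fix an integer $h\ge1$, and put $\theta=1-k/m$. A node is *high* at time $t$ if $w_i(t)\ge h$. The *excess* of node $i$ is $y_i(t)=(w_i(t)-h)^+$. Let $F_j(t)$ be the sum of the $j$ largest excesses. TS $t$ is *crowded* if at least $k$ nodes are high at time $t-1$.

**Lemma 3 (Waiting is shared):** *If $1\le j\le k$ and $(s,t]$ contains $n$ crowded TSs, then $F_j(t)-F_j(s)\le\theta jn+j$.*

***Proof of Lemma 3:*** For integers $a$, let $\phi(a)=0$ if $a\le0$, and $\phi(a)=a-1+j/m$ if $a\ge1$. Define
$$\Phi=\min_{z\in\mathbb Z_{\ge0}}\Big\{jz+\sum_i\phi(y_i-z)\Big\}.$$
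We have $F_j=\min_{z\in\mathbb Z_{\ge0}}\{jz+\sum_i(y_i-z)^+\}$ and $(a-1)^+\le\phi(a)\le a^+$. Hence $F_j-j\le\Phi\le F_j$. Also, $\Phi$ is nondecreasing in each $y_i$.

In an uncrowded TS, every high node is scheduled, so no excess increases. It remains to show that $\Phi$ rises by at most $\theta j$ in a crowded TS. Let $z$ be a minimizer before that TS.

**Case i:** Every waiting node has $y_i\le z$. Keep $z$. Each of the $m-k$ waiting nodes adds at most $j/m$, for a total of at most $\theta j$.

**Case ii:** Some waiting node has $y_i\ge z+1$. Then so do all $k$ scheduled nodes. Replace $z$ by $z+1$. The terms of the waiting nodes do not increase, and each scheduled node's term falls by at least $j/m$. The total change is at most $j-kj/m=\theta j$. $\blacksquare$

**Theorem 5 (Best deterministic guarantee):** *For every harvest sequence and every $N$, LAW satisfies*
$$V(N)\ge\rho\,V^{opt}(N)-3\sqrt{mkN}-m-4k^2.$$

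***Proof of Theorem 5:*** For $0\le l\le k-1$, let $\tau_l$ be the last time in $[0,N]$ at which at most $l$ nodes are high. Put $\tau_k=N$, and let $I_j=(\tau_{j-1},\tau_j]$ for $1\le j\le k$.

The first TS of a nonempty $I_j$ is uncrowded. In each later TS of $I_j$, LAW schedules at least $j$ high nodes. Among these later TSs, let $n_j$ be crowded and $n_j'$ uncrowded.

Let $H$ count the failures of nodes that were high when scheduled. Each such failure ends a separate run of at least $h$ accumulated waits, so $H\le mN/h$. Counting the attempts of high nodes gives
$$V(N)+H\ge\sum_{j=1}^k(kn_j+jn_j'),\tag{12}$$
$$\sum_{t>\tau_l}\omega(t)\le H+k^2+\sum_{j>l}(k-j)n_j'.\tag{13}$$

At time $\tau_{j-1}$ at most $j-1$ excesses are positive, so $F_j(\tau_{j-1})=F_{j-1}(\tau_{j-1})$, where $F_0=0$. Summing Lemma 3 over $I_1,\dots,I_l$ gives
$$F_l(\tau_l)\le k^2+\sum_{j\le l}\theta jn_j.$$

Take an optimal schedule as the reference, with $\lambda=D=1$ and $\sigma$ large enough. Apply Lemma 2 with $s=0$, using (i) for the high nodes and (ii) for the others:
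$$X(\tau_l)-V(\tau_l)\le m+2kh+F_l(\tau_l).$$
After $\tau_l$, this difference grows by at most the waste. With $K=m+2kh+2k^2$, it follows from (13) that for every $l\in\{0,\dots,k-1\}$,
$$V^{opt}(N)-V(N)\le K+H+\sum_{j\le l}\theta jn_j+\sum_{j>l}(k-j)n_j'.\tag{14}$$

Put $\xi=(1-\rho)/\rho$. For $1\le j\le k-1$, definition (2) gives
$$\frac1\xi\le\frac{k^2(m-j)}{j(k-j)(m-k)}-1=\frac k{\theta j}+\frac j{k-j}.\tag{15}$$
The numbers $p_j=\min\{1,\xi k/(\theta j)\}$ are nonincreasing. So there is a random $l\in\{0,\dots,k-1\}$ with $\Pr(l\ge j)=p_j$ for $1\le j\le k-1$. For $k=1$, simply take $l=0$.

We have $p_j\theta j\le\xi k$, and (15) gives $(1-p_j)(k-j)\le\xi j$. The index $j=k$ contributes nothing to (14). Averaging (14) and using (12),
$$V^{opt}(N)-V(N)\le K+H+\xi\,(V(N)+H).$$
Since $1+\xi=1/\rho$, this gives $V(N)\ge\rho V^{opt}(N)-H-K$. The choice $h=\lceil\sqrt{mN/k}\,\rceil$ completes the proof. $\blacksquare$

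By Theorem 2, no deterministic blind policy has such a guarantee with a larger constant and an $o(N)$ error. The constant $\rho$ equals 1 for $k=1$ and always exceeds $3/4$. For the network simulated in [1], with $m=100$ and $k=10$, it is $29/38$.

## VI. Extension to the Infinite-Horizon Case

A reference may discard energy, so Theorem 3 also covers overloaded nodes and overloaded networks.

**Theorem 6 (Asymptotic optimality at every load):** *Suppose $E_i(t)/t\to r_i<\infty$ for each node, and put $r=\min\{k,\sum_i\min\{r_i,1\}\}$. Under LAW, both $V(N)/N$ and $V^{opt}(N)/N$ tend to $r$. In particular, $\eta\to1$ if $r>0$.*

***Proof of Theorem 6:*** First,
$$V^{opt}(N)\le\min\Big\{kN,\sum_i\min\{E_i(N),N\}\Big\}=rN+o(N).$$
Choose $0\le\mu_i\le\min\{r_i,1\}$ with sum $r$. Let $\Delta=\max_{i,\,t\le N}|E_i(t)-r_it|$, which is $o(N)$. Reading $0/0$ as $0$, define
$$X_i(t)=(\mu_it-\Delta)^+,\qquad b_i(t)=\frac{\mu_i}{r_i}E_i(t)-X_i(t)\in[0,2\Delta].$$
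This is a $(1,1,2m\Delta)$-reference with $X(N)\ge rN-m\Delta$. For each fixed $\delta>0$, Theorem 3 gives $V(N)\ge rN-\delta kN-o(N)$. Let $\delta\to0$. $\blacksquare$

By Birkhoff's ergodic theorem, the hypothesis holds almost surely for all stationary harvests with finite means, whatever the dependence across time and nodes.

## VII. Conclusion

Near full load and over long horizons, the best worst-case loss of a deterministic blind policy on $(1,D,\sigma)$-regular harvests is $\Theta_k(\Lambda)$, with $\sigma=0$ required when $k=1$. The number of channels appears in the exponent: without bursts, the loss grows as $(1-D)^{-k}$ below full load and as $N^{k/(k+1)}$ at full load. LAW attains this order with one counter per node. It also attains the best deterministic efficiency constant $\rho$ for unrestricted harvests, and it is asymptotically optimal whenever the harvest rates converge.

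Three questions remain open. Theorem 1 covers general randomized policies only when harvests may react to past decisions, and Theorem 2 covers only deterministic policies, so randomization may help against fixed sequences. The constants in the upper and lower bounds do not match in their dependence on $k$. Finally, we have not shown that the logarithmic factor in Theorem 4 is necessary.
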